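\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathbf{I}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\MV}{MV}

\title{Risk-averse Contextual Bandits:\\ The Exact Mean-variance Frontier of the Total Reward}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study contextual bandits in which the decision maker cares about the mean and the variance of the total reward $S_T$. For every regular parametric model with i.i.d.\ contexts, we determine exactly which continuous functions $m,v$ of the unknown parameter $\theta$ allow $\E_\theta S_T=Tm(\theta)+o(T)$ and $\Var_\theta S_T\le Tv(\theta)+o(T)$ uniformly in $\theta$. Except on instances where all arms have the same mean, the only restriction is a Cram\'er--Rao inequality. A hedging algorithm attains it by making the total reward an efficient estimator of its own expectation. For the criterion $\E S_T-\rho\Var S_T$, this gives the exact limits per round of the Bayes value and of the minimax regret against any continuous benchmark. We then apply the result to the disjoint linear Gaussian model with intercepts and smoothly distributed contexts, where arms of different variances compete. For small $\rho$, every algorithm that learns to maximize the usual index $x_i^\top\mu_i-\rho\sigma_i^2$ has a lower mean and a \emph{higher} locally averaged variance than the best risk-neutral learner. Up to $O(\rho^3)$ per round, the optimal learner maximizes $x_i^\top\mu_i+\rho\sigma_i^2$.
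\end{abstract}

\noindent\textbf{Keywords:} contextual bandit, mean-variance, efficient frontier, information inequality

\section{Introduction}\label{sec:intro}

In a contextual multi-armed bandit (MAB) problem, a decision maker repeatedly sees side information, selects one of $K$ arms, and collects a random reward whose distribution has to be learned along the way. Portfolio selection is a standard example: the arms are portfolios and the context describes the market. An investor is seldom indifferent to risk, and the classical way to account for it is the mean-variance criterion of Markowitz \cite{markowitz}.

Lin, Wang and Zhou \cite{lin} brought this criterion to contextual bandits. In their model arm $i$ has mean $x_i^\top\mu_i$ and variance $\sigma_i^2$, and the aim is to learn to play the arm with the largest index $x_i^\top\mu_i-\rho\sigma_i^2$. If the contexts and the arms are fixed in advance, these indices add up to $\E S_T-\rho\Var S_T$, where $S_T$ is the total reward. For a learner they do not, because each reward also affects the later decisions. This leaves two basic questions. Which combinations of mean and variance of $S_T$ can a learner obtain? Does learning the index lead to a good one?

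In this paper we answer both. Let $Tm(\theta)$ be the expected total reward when the unknown parameter is $\theta$. The fractions $w$ in which the arms are played determine the mean, and they also determine the Fisher information $I(\theta,w)$ collected per round. Since $S_T/T$ is an unbiased estimator of $m(\theta)$,
\begin{equation}\label{eq:intro}
\Var_\theta S_T\ \ge\ T\,\nabla m(\theta)^\top I(\theta,w)^{-1}\nabla m(\theta).
\end{equation}
One would not expect this to be tight. A statistician may report any function of the data, whereas $S_T$ is the plain sum of the rewards actually received. Our main theorem shows that \eqref{eq:intro} is nevertheless asymptotically attainable for every $m$, simultaneously for all $\theta$. One further condition is needed where all arms have the same mean.

The risk of an optimal learner is therefore estimation risk, and playing a noisy arm less often can increase it. In the model of \cite{lin} with intercepts, this effect reverses the sign of the variance term in the index, to first order in $\rho$.

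\subsection{Literature Review}

Three mean-variance criteria appear in the bandit literature. The first uses the empirical variance of the observed rewards. It was introduced by Sani, Lazaric and Munos \cite{sani}, its regret orders were found by Vakili and Zhao \cite{vz16}, and Zhu and Tan \cite{zhu} analyzed Thompson sampling for it. The second adds up a risk measure round by round, as in \cite{vbz} and, with contexts, in \cite{lin}; see \cite{saux} for other risk measures. The third is the mean-variance of the total reward, which we study. Initial results on it appear in \cite{vz15}, and Vakili, Boukouvalas and Zhao \cite{vbz} list regret lower bounds for it as open. For a known model it is the standard multi-period Markowitz problem \cite{ling,mannor}, whose solutions steer wealth toward a target.

Another line of work concerns the fluctuations of risk-neutral algorithms. The tails of the regret are studied in \cite{audibert,fan}. Chen and Lu \cite{chen} prove a trade-off between regret and the standard deviation of the pull counts, which is pursued further in \cite{wang}. Their lower bound relates the variability of a count to the derivative of its expectation, and it is the closest precedent for \eqref{eq:intro} among these works. In finance, Brennan \cite{brennan} showed that learning about a mean return creates a hedging demand.

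Several of our tools are classical. The sequential information inequality is due to Wolfowitz \cite{wolfowitz}. Its use as a differential inequality goes back to Hodges and Lehmann \cite{hodges}, and its integration against a prior is treated in \cite{brown}. Our algorithm combines a locally optimal design \cite{chernoff}, Le Cam's one-step estimator \cite[Section 5.7]{vaart}, and a correction rule like Efron's biased coin \cite{efron}. Smoothing an almost-everywhere subsolution of a convex Hamilton--Jacobi equation is also standard \cite{lions}.

\subsection{Contributions and Outlines}

Our results are the following.
\begin{itemize}
\item We give a necessary and sufficient condition for a mean function and a variance function to be asymptotically attainable, together with an algorithm that attains every such pair (Theorem~\ref{thm:frontier}). The reward variances and the parameters of the context distribution may be unknown. The result extends to episodic Markov decision processes.
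\item We identify the minimax regret and the Bayes value, up to $o(T)$, with the values of convex variational problems in which the horizon does not appear (Theorem~\ref{thm:values}).
\item For the disjoint linear Gaussian model and small $\rho$, we solve the Bayes problem to second order (Theorem~\ref{thm:sign}). The index $x_i^\top\mu_i+\rho\sigma_i^2$ is optimal to this order. The usual index loses four times as much as ignoring risk does.
\end{itemize}

Section~\ref{sec:setting} describes the model and Section~\ref{sec:algorithm} the algorithm. Section~\ref{sec:analysis} proves the characterization, Section~\ref{sec:application} applies it to portfolio selection, and Section~\ref{sec:conclusion} discusses what remains open.

\section{Problem Setting}\label{sec:setting}

There are $K\ge2$ arms, $T$ rounds, and an unknown parameter $\theta\in\Theta\subset\R^k$. In each round a context $x$ is drawn independently with density $q_\theta(x)$. The decision maker sees it, plays an arm $a$, and receives a reward $r$ with density $p_\theta(r\mid x,a)$. Densities are taken with respect to $\sigma$-finite measures that do not depend on $\theta$. For the observation $o=(x,a,r)$ we write
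\[
p_\theta(o)=q_\theta(x)\,p_\theta(r\mid x,a),\qquad \ell_\theta(o)=\nabla_\theta\ln p_\theta(o),
\]
and $\lambda$ denotes the reference measure for $o$, with counting measure on the arms.

A \emph{design} $w$ assigns to each context $x$ a distribution $w(\cdot\mid x)$ on the arms. Under $w$ the observation has density $w(a\mid x)p_\theta(o)$, and $\E_{\theta,w}$ is the corresponding expectation. The uniform design is denoted by $\bar w$. A \emph{policy} chooses the design $w_t$ of round $t$ as a measurable function of $o_1,\dots,o_{t-1}$, and it may depend on $T$.

\begin{assumption}\label{ass:regular}\leavevmode
\begin{itemize}
\item[(i)] $\Theta$ is compact and convex, with nonempty interior.
\item[(ii)] On an open convex set $U\supset\Theta$, the map $\theta\mapsto p_\theta(o)$ is positive and $C^2$. There is a function $G(o)\ge1$ that bounds $|r|$, $\|\ell_\theta(o)\|$ and $\|\nabla_\theta\ell_\theta(o)\|$ for all $\theta\in U$, and $\int G^4\sup_{\theta\in U}p_\theta\,d\lambda<\infty$.
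\item[(iii)] Under $\bar w$, distinct points of $\Theta$ give distinct laws of $o$, and $\E_{\theta,\bar w}[\ell_\theta\ell_\theta^\top]$ is positive definite on $\Theta$.
\end{itemize}
\end{assumption}

These are ordinary regularity conditions. They hold for linear Gaussian rewards with bounded, full-rank contexts and variances bounded away from zero. They also hold for logistic rewards with such contexts, and for arbitrary distributions on finite sets with probabilities bounded away from zero. A known context distribution is the case in which $q_\theta$ does not depend on $\theta$.

For a design $w$, define the mean, variance and information of one round by
\[
M(\theta,w)=\E_{\theta,w}[r],\qquad s^2(\theta,w)=\Var_{\theta,w}(r),\qquad I(\theta,w)=\E_{\theta,w}[\ell_\theta\ell_\theta^\top].
\]
Both $M$ and $I$ are affine in $w$. For fixed $\theta$ their joint range is compact, because the designs form a weak-$*$ compact set of bounded functions. Let $m_+(\theta)$ and $m_-(\theta)$ be the largest and smallest values of $M(\theta,\cdot)$, and put
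\[
\gamma=m_+-m_-,\qquad \Theta_0=\{\theta\in\Theta:\gamma(\theta)=0\},\qquad \underline v(\theta)=\inf_w s^2(\theta,w).
\]
Thus $\Theta_0$ consists of the instances on which all arms have the same mean in almost every context.

\begin{definition}
Let $S_T=\sum_{t=1}^Tr_t$. The \emph{profile} of a policy is the pair of functions
\[
m_T(\theta)=\frac{\E_\theta S_T}{T},\qquad v_T(\theta)=\frac{\Var_\theta S_T}{T}.
\]
For $\rho>0$, its \emph{mean-variance} is $\MV_T(\theta)=\E_\theta S_T-\rho\Var_\theta S_T$. A pair $(m,v)$ of continuous functions on $\Theta$ is \emph{attainable} if some sequence of policies, one for each $T$, satisfies
\[
\lim_{T\to\infty}\sup_\Theta|m_T-m|=0,\qquad \limsup_{T\to\infty}\,\sup_\Theta\,(v_T-v)\le0 .
\]
\end{definition}

The frontier has to be described by functions of $\theta$. On a single instance outside $\Theta_0$, a policy tailored to that instance can remove almost all of the variance (see the proof of Corollary~\ref{cor:mab}). A learner must use the same policy on all instances.

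\section{Hedged Sampling}\label{sec:algorithm}

We first state the constraint that every policy obeys, and then give an algorithm designed to meet it.

\subsection{The Information Constraint}

For $g\in\R^k$ and a positive semidefinite matrix $I$, let
\[
Q(g,I)=\sup_{h\in\R^k}\{2h^\top g-h^\top Ih\}\in[0,\infty].
\]
This equals $g^\top I^{-1}g$ when $I$ is invertible. As a supremum of linear functions of $(g,I)$, it is lower semicontinuous, positively homogeneous and subadditive in $(g,I)$. It is also nonincreasing in $I$. Define
\[
V(\theta,y,g)=\min\{Q(g,I(\theta,w)):\ M(\theta,w)=y\},
\]
with $V=\infty$ if no design has mean $y$. The function $V$ is convex in $(y,g)$, and it depends only on the distribution of a single round.

\begin{definition}\label{def:feasible}
A pair $(m,v)$ of continuous functions on $\Theta$ is \emph{feasible} if
\begin{itemize}
\item[(F1)] $m$ is Lipschitz and $V(\theta,m(\theta),\nabla m(\theta))\le v(\theta)$ for Lebesgue almost every $\theta$;
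\item[(F2)] $\underline v(\theta)\le v(\theta)$ for every $\theta\in\Theta_0$.
\end{itemize}
\end{definition}

The feasible pairs form a convex set. By continuity, (F1) implies $m_-\le m\le m_+$ and $v\ge0$ everywhere.

\begin{proposition}\label{prop:cr}
Suppose Assumption~\ref{ass:regular} holds. For any policy and any $T$, let $w_{T,\theta}=T^{-1}\sum_t\E_\theta w_t$ be the average design. Then $m_T$ is $C^1$, $v_T$ is continuous, and for every $\theta\in\Theta$,
\[
m_T(\theta)=M(\theta,w_{T,\theta}),\qquad Q\big(\nabla m_T(\theta),I(\theta,w_{T,\theta})\big)\le v_T(\theta).
\]
Moreover $v_T\ge\underline v$ on $\Theta_0$. In particular, $(m_T,v_T)$ is feasible.
\end{proposition}

The proof is in Appendix~\ref{app:cr}.

\subsection{Hedging toward an Estimator}

Let $f$ be a smooth target for the mean, and let $\hat\theta$ be a preliminary estimate. From the observation of round $t$ we form the one-step estimate of $f(\theta)$,
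\begin{equation}\label{eq:Z}
Z_t=f(\hat\theta)+\nabla f(\hat\theta)^\top I(\hat\theta,w_t)^{-1}\ell_{\hat\theta}(o_t).
\end{equation}
Its bias is of second order in $\hat\theta-\theta$, and its variance is close to the bound per round in \eqref{eq:intro}. We would like to be paid $Z_t$ in place of $r_t$. The algorithm arranges this in total by keeping an account of the difference. It uses a design $w^+$ with mean slightly above $f$ when the account is behind, and a design $w^-$ with mean slightly below $f$ when it is ahead. Near $\Theta_0$ there is too little room for such corrections, and a single design $w^\circ$ is used.

\begin{algo}[Hedged sampling]\label{alg:hs}
The inputs are $\delta,\eta>0$, a target $f$, and designs $w^\circ_\theta,w^+_\theta,w^-_\theta$. They are supplied by Lemma~\ref{lem:regularize}.
\begin{enumerate}
\item Use $\bar w$ for $n=\lceil\delta T\rceil$ rounds and compute the estimate $\hat\theta$ of Lemma~\ref{lem:pilot}.
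\item If $\gamma(\hat\theta)<\eta/2$, use $w^\circ_{\hat\theta}$ in all remaining rounds.
\item Otherwise set $D_n=0$, and for $t=n+1,\dots,T$:
\begin{enumerate}
\item use $w_t=w^+_{\hat\theta}$ if $D_{t-1}\le0$, and $w_t=w^-_{\hat\theta}$ if $D_{t-1}>0$;
\item observe $o_t$, compute $Z_t$ from \eqref{eq:Z}, and set $D_t=D_{t-1}+r_t-Z_t$.
\end{enumerate}
\end{enumerate}
\end{algo}

The estimate $\hat\theta$ takes finitely many values, so the designs need not depend measurably on $\theta$.

\section{Frontier and Regret Analysis}\label{sec:analysis}

We state the two general theorems first and prove them afterwards.

\begin{theorem}\label{thm:frontier}
Suppose Assumption~\ref{ass:regular} holds. A pair $(m,v)$ of continuous functions on $\Theta$ is attainable if and only if it is feasible. Every feasible pair is attained by Algorithm~\ref{alg:hs}, with $\delta\to0$ sufficiently slowly as $T\to\infty$.
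\end{theorem}

\begin{theorem}\label{thm:values}
Suppose Assumption~\ref{ass:regular} holds and $\rho>0$. For every continuous benchmark $B:\Theta\to\R$ and every prior $\Pi$ on $\Theta$,
\begin{align}
\lim_{T\to\infty}\frac1T\inf_{\rm policies}\ \sup_\Theta\,(TB-\MV_T)&=\min_{(m,v)\ \rm feasible}\ \max_\Theta\,(B-m+\rho v),\label{eq:minimax}\\
W(\Pi):=\lim_{T\to\infty}\frac1T\sup_{\rm policies}\int\MV_T\,d\Pi&=\sup_{(m,v)\ \rm feasible}\int(m-\rho v)\,d\Pi.\label{eq:bayes}
\end{align}
At no finite $T$ does a policy do better than the right-hand sides.
\end{theorem}

\begin{remark}
The benchmark may be the best fixed design, $B=\sup_w(M-\rho s^2)$, or the expected best index, $B=\E\max_i(x_i^\top\mu_i-\rho\sigma_i^2)$, as in \cite{lin}. In \eqref{eq:bayes} the variance is computed at fixed $\theta$ and then averaged over the prior.
\end{remark}

\begin{remark}
Both theorems hold for episodic Markov decision processes with finitely many states and actions that satisfy Assumption~\ref{ass:regular}. A round is then an episode, $o$ is the trajectory, $r$ is the return, and a design is the product of the action probabilities along the trajectory. The proofs use only the following facts about designs. They are closed under mixtures, they enter the density as a factor in $[0,1]$ that is free of $\theta$, and the range of $(M,I)$ is compact. Finally, any design is a component of $\bar w$ with weight $1/K$. For episodes of $N$ steps the same facts hold with $K^N$ in place of $K$.
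\end{remark}

In this section $C$ denotes a constant that depends only on the model, and $A$ a constant that may also depend on $(m,v)$ and $\delta$. Neither depends on $\theta$ or $T$, and both may change from line to line.

Assumption~\ref{ass:regular}(ii) gives $\|\nabla p_\theta\|\le Gp_\theta$ and $\|\nabla^2p_\theta\|\le2G^2p_\theta$. Hence, whenever $|Y|\le G^2$, the function $\theta\mapsto\E_{\theta,w}Y$ is $C^2$, its gradient is $\E_{\theta,w}[Y\ell_\theta]$, and its first two derivatives are bounded uniformly in $w$ and $Y$. Together with $\|\nabla\ell_\theta\|\le G$, this shows that $M$, $s^2$, $I$, $m_\pm$, $\gamma$ and $\underline v$ are bounded and Lipschitz in $\theta$. We write $L$ for a common Lipschitz constant that does not depend on $w$. Since $\E_{\theta',w}\ell_{\theta'}=0$, Taylor's formula gives, uniformly in $w$,
\begin{equation}\label{eq:taylor}
\begin{aligned}
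\E_{\theta,w}[\ell_{\theta'}]&=I(\theta',w)(\theta-\theta')+O(\|\theta-\theta'\|^2),\\
\E_{\theta,w}[\ell_{\theta'}\ell_{\theta'}^\top]&=I(\theta',w)+O(\|\theta-\theta'\|).
\end{aligned}
\end{equation}
Write $\bar m(\theta)=M(\theta,\bar w)$, and let $\Id$ be the identity matrix. For some $\lambda_0>0$,
\begin{equation}\label{eq:uniform}
I(\theta,\bar w)\succeq\lambda_0\Id,\qquad m_+-\bar m\ge\gamma/K,\qquad \bar m-m_-\ge\gamma/K .
\end{equation}
The last two inequalities hold because $\bar w$ gives probability $1/K$ to the worst arm and to the best arm.

\subsection{Proof Outline}

Necessity follows from Proposition~\ref{prop:cr} once we know that feasibility survives uniform limits (Lemma~\ref{lem:closed}). The function $V$ can be infinite and discontinuous, so we work with a Lipschitz convex measure of infeasibility (Lemma~\ref{lem:defect}).

For sufficiency, the main step is to turn a feasible pair into inputs for the algorithm (Lemma~\ref{lem:regularize}). There are three obstacles. The function $m$ need not be smooth. It may touch $m_+$ or $m_-$, where the account can be corrected in one direction only. Near $\Theta_0$ the account can hardly be corrected at all. We handle the first by mollifying, and the second by mixing with $\bar w$. For the third, we replace $m$ near $\Theta_0$ by a mean function that needs no hedging. The two functions differ by at most $\gamma$, so an interpolation that is slow in $\ln\gamma$ changes the gradient very little.

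With these inputs the account stays of order $T^{1/4}$ (Lemma~\ref{lem:account}). The total reward therefore has the same variance as $\sum_tZ_t$, to first order.

\subsection{Formal Proof of Theorem~\ref{thm:frontier}}

Let $\Gamma(\theta,y,g,z)$ be the infimum of those $\epsilon>0$ for which some design $w$ satisfies
\begin{equation}\label{eq:defect}
|M(\theta,w)-y|\le\epsilon,\qquad Q\big(g,I(\theta,w)+\epsilon\Id\big)\le z+\epsilon .
\end{equation}
If \eqref{eq:defect} holds for one $\epsilon$, it holds for all larger ones.

\begin{lemma}\label{lem:defect}
The function $\Gamma$ is finite, convex in $(y,g,z)$, and nonincreasing in $z$. It is $L$-Lipschitz in $\theta$ and $1$-Lipschitz in each of $y,g,z$. It vanishes if and only if $V(\theta,y,g)\le z$.
\end{lemma}

\begin{proof}
Finiteness follows from $Q(g,\epsilon\Id)=\|g\|^2/\epsilon$. The conditions \eqref{eq:defect} are jointly convex in $(y,g,z,w,\epsilon)$, which gives convexity. Monotonicity and the Lipschitz bounds in $\theta,y,z$ are immediate. For $e\ne0$, subadditivity gives
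\[
Q\big(g+e,I+(\epsilon+\|e\|)\Id\big)\le Q(g,I+\epsilon\Id)+\|e\|,
\]
which is the bound in $g$. If $V\le z$, then clearly $\Gamma=0$. If $\Gamma=0$, let $\epsilon\to0$ in \eqref{eq:defect}, and use the compactness of the range of $(M,I)$ and the lower semicontinuity of $Q$.
\end{proof}

\begin{lemma}\label{lem:closed}
If $(m,v)$ is feasible, then $m$ has Lipschitz constant at most $C(\max v)^{1/2}$. Moreover, suppose that $(m_j,v_j)$ are feasible, $m_j\to m$ uniformly, $v$ is continuous, and $\limsup_j\max(v_j-v)\le0$. Then $(m,v)$ is feasible.
\end{lemma}

\begin{proof}
Since $I\preceq C\Id$, we have $V(\theta,y,g)\ge\|g\|^2/C$. As $\Theta$ is convex, this proves the first claim. In the second claim it follows that $m$ is Lipschitz, and (F2) clearly passes to the limit.

Fix an interior point $\theta$, and let $\langle\cdot\rangle$ denote the average over the ball of a small radius $\alpha$ around it. Lemma~\ref{lem:defect} and Jensen's inequality give
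\[
\Gamma\big(\theta,\langle m_j\rangle,\langle\nabla m_j\rangle,\langle v_j\rangle\big)\le L\alpha .
\]
By the divergence theorem, $\langle\nabla m_j\rangle\to\langle\nabla m\rangle$. So the same inequality holds for $(m,v)$. Letting $\alpha\to0$ at a Lebesgue point of $\nabla m$ gives $\Gamma(\theta,m(\theta),\nabla m(\theta),v(\theta))=0$, which is (F1).
\end{proof}

The next lemma constructs the inputs of the algorithm.

\begin{lemma}\label{lem:regularize}
Let $(m,v)$ be feasible and $0<\delta<1/2$. There are $\eta,c>0$ and a $C^2$ function $f$ on a neighborhood of $\Theta$, with $|f-m|\le C\delta$ on $\Theta$, such that the following hold.
\begin{itemize}
\item[(a)] There are designs $w^\circ_{\theta'}$, $\theta'\in\Theta$, such that for all $\theta'$ and all $\theta$ with $\gamma(\theta)\le\eta$,
\[
|M(\theta,w^\circ_{\theta'})-f(\theta)|\le\delta\|\theta'-\theta\|,\qquad
s^2(\theta,w^\circ_{\theta'})\le v(\theta)+C\delta+A\|\theta'-\theta\|.
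\]
\item[(b)] For each $\theta$ with $\gamma(\theta)\ge\eta/2$, there are designs $w^\pm_\theta$ such that
\[
\pm\big(M(\theta,w^\pm_\theta)-f(\theta)\big)\ge c,\quad I(\theta,w^\pm_\theta)\succeq c\Id,\quad Q\big(\nabla f(\theta),I(\theta,w^\pm_\theta)\big)\le v(\theta)+C\delta .
\]
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: a mean function that needs no hedging.}
Take a finite smooth partition of unity $(\varphi_j)$ on a neighborhood of $\Theta$, with $\varphi_j$ supported within distance $\delta$ of a point $\theta_j\in\Theta$. Choose designs $w^j$ with $s^2(\theta_j,w^j)\le\underline v(\theta_j)+\delta$, and set
\[
w^*_\theta=\sum_j\varphi_j(\theta)w^j,\qquad f_0(\theta)=M(\theta,w^*_\theta),\qquad g_0(\theta)=\E_{\theta,w^*_\theta}[r\ell_\theta].
\]
Then $f_0$ is $C^2$. Let $A_0=\sum_j\max_\Theta\|\nabla\varphi_j\|$. The $\varphi_j$ sum to one, and the numbers $M(\theta,w^j)$ lie in an interval of length $\gamma(\theta)$. Therefore
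\begin{equation}\label{eq:f0}
\|\nabla f_0-g_0\|\le A_0\gamma,\qquad |M(\theta,w^*_{\theta'})-f_0(\theta)|\le A_0\gamma(\theta)\|\theta'-\theta\|.
\end{equation}
The variance of a mixture of designs exceeds the average of their variances by at most $\gamma^2$. Hence $s^2(\theta,w^*_\theta)\le\underline v+C\delta+\gamma^2$.

By (F2), the compact set $\{\underline v\ge v+\delta\}$ does not meet $\Theta_0$. We can thus choose $b\in(0,\delta]$ such that $A_0b\le\delta$, and $\underline v\le v+\delta$ on $\{\gamma\le b\}$. Apply Proposition~\ref{prop:cr} with $T=1$ and the design held fixed at $w^*_\theta$. This gives
\begin{equation}\label{eq:V0}
V(\theta,f_0,g_0)\le s^2(\theta,w^*_\theta)\le v+C\delta\qquad\text{on }\{\gamma\le b\}.
\end{equation}

\emph{Step 2: logarithmic interpolation.}
Put $\eta=\frac12be^{-1/\delta}$. Define $\zeta=0$ on $\{\gamma\le2\eta\}$, $\zeta=1$ on $\{\gamma\ge b\}$, and $\zeta=1+\delta\ln(\gamma/b)$ in between. Then $\zeta$ is Lipschitz, and $\gamma\|\nabla\zeta\|\le L\delta$ almost everywhere. Set
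\[
\omega=\zeta(m-f_0),\qquad f_1=f_0+\omega,\qquad g_1=\zeta\nabla m+(1-\zeta)g_0 .
\]
Since $|m-f_0|\le\gamma$, we have $|f_1-m|\le(1-\zeta)\gamma\le\delta$. Also
\[
\nabla f_1-g_1=(1-\zeta)(\nabla f_0-g_0)+(m-f_0)\nabla\zeta .
\]
Using \eqref{eq:f0} for the first bound below, and (F1), \eqref{eq:V0} and the convexity of $V$ for the second, we obtain
\begin{equation}\label{eq:f1}
\|\nabla f_1-g_1\|\le C\delta,\qquad V(\theta,f_1,g_1)\le v+C\delta\qquad\text{almost everywhere.}
\end{equation}

\emph{Step 3: smoothing.}
Fix a smooth probability density $\chi$ with compact support in the interior of $\Theta$. For $0<\alpha<1$ and a bounded measurable function $\phi$ on $\Theta$, let
\[
(J\phi)(\theta)=\int\phi\big((1-\alpha)\theta+\alpha\theta'\big)\chi(\theta')\,d\theta' .
\]
Then $J\phi$ extends to a smooth function on $\R^k$, and it is unaffected by changing $\phi$ on a null set. For Lipschitz $\phi$ we have $\nabla J\phi=(1-\alpha)J\nabla\phi$. Put $f_2=f_0+J\omega$ and $g_2=Jg_1$. As $\alpha\to0$, each of
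\[
f_2-f_1,\qquad f_2-Jf_1,\qquad Jv-v,\qquad \nabla f_2-J\nabla f_1=\nabla f_0-J\nabla f_0-\alpha J\nabla\omega
\]
tends to zero uniformly on $\Theta$. By \eqref{eq:f1}, Lemma~\ref{lem:defect} and Jensen's inequality,
\[
\Gamma\big(\theta,Jf_1(\theta),g_2(\theta),Jv(\theta)+C\delta\big)\le L\alpha\operatorname{diam}\Theta\qquad\text{for every }\theta\in\Theta .
\]
Let $\epsilon=\min\{\delta,\ \delta\lambda_0/4,\ \delta\eta/(8K)\}$, and take $\alpha$ small enough. Then $|f_2-m|\le2\delta$ and $\|\nabla f_2-g_2\|\le C\delta$, and every $\theta\in\Theta$ has a design $w$ with
\begin{equation}\label{eq:f2}
|M(\theta,w)-f_2(\theta)|\le\epsilon,\qquad Q\big(g_2(\theta),I(\theta,w)+\epsilon\Id\big)\le v(\theta)+C\delta .
\end{equation}
Because $\omega$ vanishes on $\{\gamma\le2\eta\}$, a small $\alpha$ also ensures that $f_2=f_0$ on $\{\gamma\le\eta\}$.

\emph{Step 4: room for hedging.}
Define $f=(1-\delta)f_2+\delta\bar m$, so that $|f-m|\le C\delta$. Given $\theta$, take $w$ from \eqref{eq:f2}, and let $w^{\max}$ and $w^{\min}$ have means $m_+(\theta)$ and $m_-(\theta)$. Put
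\[
w^+_\theta=(1-\delta)w+\tfrac\delta2(\bar w+w^{\max}),\qquad w^-_\theta=(1-\delta)w+\tfrac\delta2(\bar w+w^{\min}).
\]
If $\gamma(\theta)\ge\eta/2$, then \eqref{eq:uniform} gives
\begin{align*}
\pm\big(M(\theta,w^\pm_\theta)-f(\theta)\big)&\ge\frac{\delta\gamma(\theta)}{2K}-\epsilon\ge\frac{\delta\eta}{8K},\\
I(\theta,w^\pm_\theta)&\succeq(1-\delta)\big(I(\theta,w)+\epsilon\Id\big)+\frac{\delta\lambda_0}4\Id .
\end{align*}
Moreover $\nabla f=(1-\delta)g_2+e$ with $\|e\|\le C\delta$. By subadditivity and homogeneity,
\[
Q\big(\nabla f,I(\theta,w^\pm_\theta)\big)\le(1-\delta)\,Q\big(g_2,I(\theta,w)+\epsilon\Id\big)+\frac{4\|e\|^2}{\delta\lambda_0}\le v+C\delta .
\]
This proves (b), with $c=\epsilon$.

For (a), put $w^\circ_\theta=(1-\delta)w^*_\theta+\delta\bar w$. If $\gamma(\theta)\le\eta$, then $f(\theta)=M(\theta,w^\circ_\theta)$, and the first inequality follows from \eqref{eq:f0} and $A_0\eta\le\delta$. For $\theta'=\theta$, the second follows from \eqref{eq:V0} and the bound on the variance of a mixture. The general case follows because $s^2(\theta,w^\circ_{\theta'})$ is $A$-Lipschitz in $\theta'$.
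\end{proof}

Two probabilistic lemmas remain. The first is standard, and a proof is included in Appendix~\ref{app:pilot}.

\begin{lemma}\label{lem:pilot}
From $n$ rounds of $\bar w$ one can compute an estimate $\hat\theta$, taking finitely many values in $\Theta$, such that $\E_\theta\|\hat\theta-\theta\|^4\le C/n^2$ for all $\theta\in\Theta$.
\end{lemma}

\begin{lemma}\label{lem:account}
Let $(D_t)$ be an adapted process with $D_0=0$, whose increments have conditional fourth moments at most $c_1$. Suppose that the conditional mean of $D_t-D_{t-1}$ is at least $c_2>0$ when $D_{t-1}\le0$, and at most $-c_2$ when $D_{t-1}>0$. Then $\E D_t^4\le c_3t$, where $c_3$ depends only on $c_1$ and $c_2$.
\end{lemma}

\begin{proof}
Write $y=|D_{t-1}|$. By the binomial formula, the conditional mean of $D_t^4-D_{t-1}^4$ is at most $-4c_2y^3+6c_1^{1/2}y^2+4c_1^{3/4}y+c_1$. This is bounded above on $y\ge0$.
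\end{proof}

We can now prove the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
An attainable pair is feasible by Proposition~\ref{prop:cr} and Lemma~\ref{lem:closed}.

Conversely, let $(m,v)$ be feasible. Fix $\delta$ and run Algorithm~\ref{alg:hs} with the inputs of Lemma~\ref{lem:regularize}. Let $\theta$ be the true parameter, and put
\[
e=\|\hat\theta-\theta\|,\qquad X=\sum_{t>n}\big(r_t-f(\theta)\big).
\]
Let $\mathcal F_t$ be the history up to round $t$. We claim that
\begin{equation}\label{eq:conditional}
\E[X^2\mid\mathcal F_n]^{1/2}\le\sqrt{T(v(\theta)+C\delta)}+\delta Te+AT^{1/4}+ATe^2 .
\end{equation}
Let $\tau>0$ be a sufficiently small constant that depends on $(m,v)$ and $\delta$, but not on $\theta$ or $T$. If $e>\tau$, the left side is at most $CT\le CTe^2/\tau^2$, and the claim holds. Suppose from now on that $e\le\tau$.

If $\gamma(\hat\theta)<\eta/2$, then $\gamma(\theta)\le\eta$. The remaining rewards are conditionally i.i.d., and Lemma~\ref{lem:regularize}(a) gives
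\[
\E[X^2\mid\mathcal F_n]\le T\big(v(\theta)+C\delta+A\tau\big)+\delta^2T^2e^2 .
\]
This implies \eqref{eq:conditional} once $A\tau\le\delta$.

If $\gamma(\hat\theta)\ge\eta/2$, apply Lemma~\ref{lem:regularize}(b) at $\hat\theta$. The vector $I(\hat\theta,w_t)^{-1}\nabla f(\hat\theta)$ has norm at most $A$. So \eqref{eq:taylor} and Taylor's formula for $f$ give
\[
\big|\E[Z_t\mid\mathcal F_{t-1}]-f(\theta)\big|\le Ae^2,\qquad
\Var(Z_t\mid\mathcal F_{t-1})\le v(\hat\theta)+C\delta+Ae\le v(\theta)+C\delta .
\]
The last step uses the uniform continuity of $v$ and the choice of $\tau$. When $w_t=w^\pm_{\hat\theta}$, we also have
\[
\pm\E[r_t-Z_t\mid\mathcal F_{t-1}]\ge c-Ae\ge c/2 .
\]
Since $|r_t-Z_t|\le AG(o_t)$, Lemma~\ref{lem:account} gives $\E[D_T^4\mid\mathcal F_n]\le AT$. Now write
\[
X=D_T+\sum_{t>n}\big(Z_t-\E[Z_t\mid\mathcal F_{t-1}]\big)+\sum_{t>n}\big(\E[Z_t\mid\mathcal F_{t-1}]-f(\theta)\big).
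\]
The three terms have conditional $L^2$ norms at most $AT^{1/4}$, $\sqrt{T(v(\theta)+C\delta)}$ and $ATe^2$. This proves \eqref{eq:conditional}.

By Lemma~\ref{lem:pilot}, $(\E e^2)^{1/2}\le C(\delta T)^{-1/2}$ and $(\E e^4)^{1/2}\le C(\delta T)^{-1}$. Minkowski's inequality therefore yields
\[
(\E X^2)^{1/2}\le\sqrt{Tv(\theta)}+C\sqrt{\delta T}+AT^{1/4}.
\]
The sum of the first $n$ rewards has mean $n\bar m(\theta)$ and variance at most $Cn$. Hence, for $T\ge1/\delta$ and uniformly in $\theta$,
\[
|m_T-m|\le C\delta+AT^{-1/2},\qquad \sqrt{v_T}\le\sqrt v+C\sqrt\delta+AT^{-1/4}.
\]
Letting $\delta\to0$ sufficiently slowly completes the proof.
\end{proof}

\subsection{Formal Proof of Theorem~\ref{thm:values}}

\begin{proof}
The profile of every policy is feasible. So at every $T$, the minimax regret per round is at least the infimum $c^*$ of $\max(B-m+\rho v)$ over feasible pairs. Likewise, the Bayes value per round is at most the right side of \eqref{eq:bayes}. Every feasible pair is attainable, which gives the reverse inequalities in the limit.

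It remains to show that $c^*$ is a minimum. Take feasible pairs $(m_j,v_j)$ with values $c_j\to c^*$. Then $v_j\le(m_j-B+c_j)/\rho$ is uniformly bounded. By Lemma~\ref{lem:closed} and the Arzel\`a--Ascoli theorem, a subsequence of $(m_j)$ converges uniformly to some $m$. The same lemma shows that $(m,(m-B+c^*)/\rho)$ is feasible, and its value is $c^*$.
\end{proof}

Regret can also be measured against the best policy for the known model, as is done in \cite{vz16,vbz} for the other two criteria. For Gaussian arms without contexts the constant is explicit.

\begin{corollary}\label{cor:mab}
Consider $K$ Gaussian arms with unknown means in $[0,1]$ and unknown variances in $[\sigma_-^2,\sigma_+^2]$, where $0<\sigma_-<\sigma_+$. Let $\MV^*_T(\theta)$ be the supremum of $\MV_T(\theta)$ over all policies. Then
\[
\inf_{\rm policies}\ \sup_\Theta\,(\MV^*_T-\MV_T)=(\rho\sigma_+^2+o(1))\,T .
\]
\end{corollary}

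\begin{proof}
The pair $(m_+,\sigma_+^2)$ is feasible: for (F1) use the design that plays the best arm, and (F2) is clear. Since $\MV^*_T\le Tm_+$, Theorem~\ref{thm:frontier} gives the upper bound.

For the lower bound, fix $0<\Delta<1/2$. For $0\le y\le1/2$, let $\theta_y$ have means $(y+\Delta,y,\dots,y)$ and all variances $\sigma_+^2$. Knowing $y$, one can play arm $1$ when $S_{t-1}\le(t-1)(y+\Delta/2)$ and arm $2$ otherwise. Lemma~\ref{lem:account} then gives $\MV^*_T(\theta_y)\ge T(y+\Delta/2)-O(\sqrt T)$, uniformly in $y$.

Any policy has $y\le m_T(\theta_y)\le y+\Delta$, so $\frac{d}{dy}m_T(\theta_y)\ge1-2\Delta$ for some $y$. The information about $y$ is $\sigma_+^{-2}$ under every design. Hence $v_T(\theta_y)\ge\sigma_+^2(1-2\Delta)^2$ by Proposition~\ref{prop:cr}. The regret per round at $\theta_y$ is thus at least $\rho\sigma_+^2(1-2\Delta)^2-\Delta/2-o(1)$. Now let $\Delta\to0$.
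\end{proof}

\section{Application to Portfolio Selection}\label{sec:application}

We now ask which arms a risk-averse learner should play. We begin with an example in which the answer can be computed directly.

\subsection{A Safe Asset and a Risky Asset}

In each round a safe asset offers a return $x$, which is observed and is uniform on $[-1,1]$. A risky asset has return $\mathcal N(\theta,\sigma^2)$, where $\sigma$ is known and $|\theta|\le1/2$ is unknown. For $|c|<1/2$, consider the design $w$ that buys the risky asset when $x\le\theta+c$. The usual mean-variance index corresponds to $c=-\rho\sigma^2$.

The risky asset is bought with probability $(1+\theta+c)/2$, and the mean is $m(\theta)=((1+\theta)^2-c^2)/4$. The reward noise has variance $\sigma^2(1+\theta+c)/2$ per round, which increases with $c$. For a learner, however, the relevant quantity is
\[
Q\big(m'(\theta),I(\theta,w)\big)=\frac{\sigma^2(1+\theta)^2}{2(1+\theta+c)},
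\]
which \emph{decreases} with $c$.

The reason is feedback. After lucky draws the learner overestimates $\theta$, so it moves some rounds with $x\approx\theta+c$ to the risky asset. Each such move changes the expected reward by $-c$. When $c<0$, good luck is followed by further gains and bad luck by further losses. When $c>0$, the two effects partly cancel.

\subsection{The Disjoint Linear Model}

Consider the model of \cite{lin} with Gaussian rewards. The context is $x=(x_1,\dots,x_K)$ with bounded $x_i\in\R^d$, and arm $i$ pays $\mathcal N(x_i^\top\mu_i,\sigma_i^2)$. The parameter is $\theta=((\mu_i)_i,(\sigma_i^2)_i,\xi)$, where $\xi$ parametrizes the context distribution. If that distribution is known, $\xi$ is absent. Write $F(\theta)=m_+(\theta)=\E\max_ix_i^\top\mu_i$.

\begin{assumption}\label{ass:linear}\leavevmode
\begin{itemize}
\item[(i)] The first coordinate of each $x_i$ equals $1$, so that each arm has an unknown intercept.
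\item[(ii)] On a neighborhood of $\Theta$, the values $x_i^\top\mu_i$ are almost surely distinct and $F$ is $C^3$.
\item[(iii)] For all $i$ and all $\theta\in\Theta$, the matrix $\E[x_ix_i^\top\mathbf 1\{i\text{ has the largest mean}\}]$ is positive definite.
\end{itemize}
\end{assumption}

For example, (ii) and (iii) hold if the nonconstant coordinates of $x$ have a known smooth joint density with compact support, no arm has a zero slope vector, and each arm is best with positive probability. To see that $F$ is then smooth, use the means $x_i^\top\mu_i$ as $K$ of the integration variables.

For $\kappa\in\R$, let $w^\kappa_\theta$ be the design that maximizes the index $x_i^\top\mu_i+\kappa\sigma_i^2$. A sequence of policies is \emph{$\kappa$-consistent} if its expected regret for this index is $o(T)$ at every $\theta\in\Theta$. The goal set in \cite{lin} corresponds to $\kappa=-\rho$, and risk-neutral learning to $\kappa=0$. For small $|\kappa|$, define
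\[
\Phi_\theta(\kappa)=\E\max_i\,(x_i^\top\mu_i+\kappa\sigma_i^2),\qquad H(\theta)=\Phi_\theta''(0),
\]
\[
m^\kappa(\theta)=M(\theta,w^\kappa_\theta),\qquad v^\kappa(\theta)=Q\big(\nabla m^\kappa(\theta),I(\theta,w^\kappa_\theta)\big).
\]
Since $\Phi_\theta$ is convex, $H\ge0$. For two arms, $H$ is $(\sigma_1^2-\sigma_2^2)^2$ times the density of $x_1^\top\mu_1-x_2^\top\mu_2$ at zero. So $H>0$ expresses that arms with different variances compete.

We call $\pi$ a \emph{regular prior} if it is a Lipschitz probability density on $\Theta$ that vanishes on the boundary and satisfies $\int_{\{\pi>0\}}\|\nabla\pi\|^3\pi^{-2}<\infty$. Every ball in $\Theta$ carries one, for instance a multiple of $(\alpha^2-\|\theta-\theta_1\|^2)_+^3$.

\begin{theorem}\label{thm:sign}
Suppose Assumptions~\ref{ass:regular} and~\ref{ass:linear} hold. There is $\kappa_0>0$ with the following properties.
\begin{itemize}
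\item[(i)] For $|\kappa|\le\kappa_0$, some $\kappa$-consistent sequence attains $(m^\kappa,v^\kappa)$. Every $\kappa$-consistent sequence satisfies $m_T\to m^\kappa$ pointwise, and $\liminf_T\int v_T\pi\ge\int v^\kappa\pi$ for every regular prior $\pi$.
\item[(ii)] Uniformly on $\Theta$,
\[
m^\kappa=F-\tfrac12\kappa^2H+O(|\kappa|^3),\qquad v^\kappa=v^0-\kappa H+O(\kappa^2).
\]
\item[(iii)] Let $\pi$ be a regular prior, and let $W(\pi)$ be the optimal value \eqref{eq:bayes} over all policies. As $\rho\to0$, uniformly in $|\kappa|\le\rho$,
\[
W(\pi)-\int(m^\kappa-\rho v^\kappa)\pi=\frac{(\rho-\kappa)^2}{2}\int H\pi+O(\rho^3).
\]
\end{itemize}
\end{theorem}

\begin{remark}
Suppose $H>0$ on $\Theta$ and $\rho$ is small. By (i) and (ii), every algorithm with sublinear regret for $x_i^\top\mu_i-\rho\sigma_i^2$ has a smaller mean than the hedged risk-neutral learner. It also has a larger variance, averaged over any regular prior. The variance penalty lowers the reward noise by about $\rho HT$, and it raises the smallest achievable variance of the total reward by the same amount. By (iii), the choices $\kappa=\rho$, $0$ and $-\rho$ lose $0$, $\frac12\rho^2\int H\pi$ and $2\rho^2\int H\pi$ per round, up to $O(\rho^3)$.
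\end{remark}

\subsection{Formal Proof of Theorem~\ref{thm:sign}}

The matrix $I(\theta,w)$ is block diagonal. Its block for $\mu_i$ is $\sigma_i^{-2}\E[w(i\mid x)x_ix_i^\top]$, its block for $\sigma_i^2$ is $\E[w(i\mid x)]/(2\sigma_i^4)$, and its block $I_\xi$ for $\xi$ does not depend on $w$. Ties have probability zero, so $I(\theta,w^\kappa_\theta)$ is continuous in $(\theta,\kappa)$ for small $|\kappa|$. It is positive definite at $\kappa=0$, and hence uniformly so for $|\kappa|\le\kappa_0$ if $\kappa_0$ is small.

Let $u(\theta)\in\R^k$ have entry $\sigma_i^2$ at the intercept of arm $i$, and zeros elsewhere. Then $\Phi_\theta(\kappa)=F(\theta+\kappa u)$. We decrease $\kappa_0$ so that $\theta+\kappa u$ stays in the neighborhood of Assumption~\ref{ass:linear}(ii). Let $\Sigma(\theta,w)=\E_{\theta,w}[\sigma_a^2]$ be the noise variance of a design. Differentiating under the expectation gives $\Phi_\theta'(\kappa)=\Sigma(\theta,w^\kappa_\theta)$. Consequently
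\begin{equation}\label{eq:mkappa}
m^\kappa(\theta)=\Phi_\theta(\kappa)-\kappa\Phi'_\theta(\kappa)=F(\theta)-\int_0^\kappa t\,\Phi''_\theta(t)\,dt .
\end{equation}
In particular $m^\kappa$ is $C^2$ and $v^\kappa$ is continuous.

Let $h(\theta)$ be $u(\theta)$ with its $\xi$ block replaced by $I_\xi^{-1}\nabla_\xi F$. This is a Lipschitz vector field.

\begin{lemma}\label{lem:h}
Uniformly in $\theta$, we have $I(\theta,w^\kappa_\theta)h=\nabla F+O(|\kappa|)$. Moreover $h^\top\nabla F=v^0$, and every design $w$ satisfies
\[
h^\top I(\theta,w)h=v^0+\Sigma(\theta,w)-\Sigma(\theta,w^0_\theta).
\]
\end{lemma}

\begin{proof}
By Assumption~\ref{ass:linear}(i), the $\mu_i$ block of $I(\theta,w)h$ is $\E[w(i\mid x)x_i]$. For $w=w^\kappa_\theta$ this equals $(\nabla_{\mu_i}F)(\theta+\kappa u)$. The $\sigma_i^2$ block is $0=\partial F/\partial\sigma_i^2$, and the $\xi$ block is $\nabla_\xi F(\theta)$. This proves the first claim. It also shows that $I(\theta,w^0_\theta)h=\nabla F$, so $v^0=h^\top\nabla F=h^\top I(\theta,w^0_\theta)h$. Finally,
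\[
h^\top I(\theta,w)h=\Sigma(\theta,w)+\nabla_\xi F^\top I_\xi^{-1}\nabla_\xi F,
\]
and the second term does not depend on $w$.
\end{proof}

The next inequality holds at every horizon. It says that each unit of noise variance that a learner avoids adds one unit to the lower bound on its total variance, up to a term controlled by its ordinary regret.

\begin{lemma}\label{lem:exchange}
For any policy and any $T$, let $R=F-m_T\ge0$ and $N=\Sigma(\theta,w_{T,\theta})-\Sigma(\theta,w^0_\theta)$. Then for every regular prior $\pi$,
\[
\int v_T\,\pi\ \ge\ \int(v^0-N)\,\pi+2\int R\operatorname{div}(\pi h).
\]
\end{lemma}

\begin{proof}
Proposition~\ref{prop:cr} and Lemma~\ref{lem:h} give
\[
v_T\ge2h^\top\nabla m_T-h^\top I(\theta,w_{T,\theta})h=v^0-N-2h^\top\nabla R .
\]
Multiply by $\pi$ and integrate the last term by parts.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sign}]
(i) Here $\gamma>0$ on $\Theta$. Take $\eta=\min\gamma$, so that line 2 of Algorithm~\ref{alg:hs} is never used. Condition \eqref{eq:f2} holds with $f_2=m^\kappa$, $g_2=\nabla m^\kappa$, $v=v^\kappa$ and $w=w^\kappa_\theta$. Step 4 of Lemma~\ref{lem:regularize} and the proof of Theorem~\ref{thm:frontier} therefore give policies that attain $(m^\kappa,v^\kappa)$. After the first $n$ rounds, these policies follow $w^\kappa_{\hat\theta}$ with probability at least $1-\delta$. For $T\ge1/\delta$, their index regret per round is thus at most $C\delta+C\,\E\|\hat\theta-\theta\|$. So they are $\kappa$-consistent when $\delta\to0$ slowly.

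Now take any $\kappa$-consistent sequence and fix $\theta$. The maximizer of the index is almost surely unique, so the probability that $w_{T,\theta}$ plays another arm tends to zero. Hence $m_T\to m^\kappa$ and $I(\theta,w_{T,\theta})\to I(\theta,w^\kappa_\theta)$ pointwise. For any smooth vector field $z$, Proposition~\ref{prop:cr} and integration by parts give
\[
\int v_T\,\pi\ge-2\int m_T\operatorname{div}(\pi z)-\int z^\top I(\theta,w_{T,\theta})z\,\pi .
\]
By dominated convergence and a second integration by parts, the right side tends to
\[
\int\big(2z^\top\nabla m^\kappa-z^\top I(\theta,w^\kappa_\theta)z\big)\pi .
\]
Let $z$ tend uniformly to the continuous field $I(\theta,w^\kappa_\theta)^{-1}\nabla m^\kappa$. The limit is $\int v^\kappa\pi$.

(ii) The function $\Phi''_\theta(t)=u^\top\nabla^2F(\theta+tu)u$ is $C^1$ in $(\theta,t)$. So \eqref{eq:mkappa} gives the expansion of $m^\kappa$, and also $\nabla m^\kappa=\nabla F+O(\kappa^2)$. Write $I_\kappa=I(\theta,w^\kappa_\theta)$. Completing the square and using Lemma~\ref{lem:h},
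\begin{align*}
v^\kappa&=2h^\top\nabla m^\kappa-h^\top I_\kappa h+Q(\nabla m^\kappa-I_\kappa h,\,I_\kappa)\\
&=2v^0-\big(v^0+\Phi'_\theta(\kappa)-\Phi'_\theta(0)\big)+O(\kappa^2)\\
&=v^0-\kappa H+O(\kappa^2).
\end{align*}

(iii) Put $W_0=\int(F-\rho v^0)\pi$. For $|\kappa|\le\rho$, part (ii) gives
\begin{equation}\label{eq:valuekappa}
\int(m^\kappa-\rho v^\kappa)\pi=W_0+\big(\rho\kappa-\tfrac12\kappa^2\big)\int H\pi+O(\rho^3).
\end{equation}
It therefore suffices to show that $W(\pi)=W_0+\frac12\rho^2\int H\pi+O(\rho^3)$. The lower bound follows from (i) and \eqref{eq:valuekappa} with $\kappa=\rho$.

For the upper bound, let $\psi=\operatorname{div}(\pi h)/\pi$ on $\{\pi>0\}$. Then $\int|\psi|^3\pi<\infty$, and $\operatorname{div}(\pi h)=0$ almost everywhere on $\{\pi=0\}$. By Lemma~\ref{lem:exchange}, every policy satisfies
\[
\int(m_T-\rho v_T)\pi\le W_0+\int Y\pi,\qquad\text{where }Y=\rho N-(1+2\rho\psi)R .
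\]
Assume $\rho\le\min\{1,\kappa_0/2\}$. We bound $Y$ pointwise.

Suppose first that $1+2\rho\psi\ge1/2$. Put $t=\rho/(1+2\rho\psi)$, so that $0<t\le2\rho$ and $|t-\rho|\le4\rho^2|\psi|$. Every design satisfies $M+t\Sigma\le\Phi_\theta(t)$. For the design $w_{T,\theta}$ this reads
\[
tN-R\le\Phi_\theta(t)-\Phi_\theta(0)-t\Phi'_\theta(0)\le\tfrac12t^2H+Ct^3 .
\]
Multiplying by $\rho/t$ gives
\[
Y\le\tfrac12\rho tH+C\rho t^2\le\tfrac12\rho^2H+C\rho^3(1+|\psi|).
\]
In the remaining case $4\rho|\psi|>1$. Since $N$ and $R$ are bounded and $R\ge0$, we then have $Y\le C\rho(1+|\psi|)\le C\rho^3|\psi|^3$.

Integrating, $\int Y\pi\le\frac12\rho^2\int H\pi+C\rho^3\int(1+|\psi|^3)\pi$ for every policy and every $T$. This is the required upper bound.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We determined the set of mean and variance functions that a learner can attain for its total reward. It is described by a one-round information inequality, and hedged sampling attains all of it. In the disjoint linear Gaussian model with small $\rho$, the familiar variance penalty has the wrong sign for this criterion. This does not affect its use when the risk of each separate round is what matters.

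Our theorems concern the leading order in $T$, finite-dimensional models, and i.i.d.\ contexts. They give no convergence rate for a general feasible pair, and we do not claim that the variational problems can be solved efficiently in high dimension. Natural next steps are to treat nonstationary contexts and to find the corresponding frontier for other risk measures of the total reward, such as CVaR.

\appendix

\section{Proof of Proposition~\ref{prop:cr}}\label{app:cr}

\begin{proof}
The history has density $\prod_tw_t(a_t\mid x_t)\,p_\theta(o_t)$ with respect to $\lambda^T$. The factors $w_t$ lie in $[0,1]$ and do not involve $\theta$. By Assumption~\ref{ass:regular}(ii), the products of this density with $S_T$ and $S_T^2$, and their gradients, are dominated by a multiple of the integrable function $\prod_tG(o_t)^3\sup_{\theta\in U}p_\theta(o_t)$. So $m_T$ is $C^1$, $v_T$ is continuous, and
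\[
T\nabla m_T=\E_\theta[S_T\Lambda],\qquad\text{where }\Lambda=\sum_t\ell_\theta(o_t).
\]
Given the past, $r_t$ has mean $M(\theta,w_t)$, and $\ell_\theta(o_t)$ has mean zero and covariance $I(\theta,w_t)$. Since $M$ and $I$ are affine in the design,
\[
m_T=M(\theta,w_{T,\theta}),\qquad \E_\theta\Lambda=0,\qquad \E_\theta[\Lambda\Lambda^\top]=T\,I(\theta,w_{T,\theta}).
\]
For every $h\in\R^k$ it follows that
\[
0\le T^{-1}\Var_\theta(S_T-h^\top\Lambda)=v_T-2h^\top\nabla m_T+h^\top I(\theta,w_{T,\theta})h .
\]
Optimizing over $h$ gives the bound on $Q$. If $\theta\in\Theta_0$, every reward has the same deterministic conditional mean. Then $\Var_\theta S_T=\sum_t\E_\theta s^2(\theta,w_t)\ge T\underline v(\theta)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:pilot}}\label{app:pilot}

\begin{proof}
We construct a finite vector of statistics $Y(o)$, each bounded by $G$, whose mean $\Psi(\theta)=\E_{\theta,\bar w}Y$ satisfies
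\begin{equation}\label{eq:bilip}
\|\theta-\theta'\|\le C\|\Psi(\theta)-\Psi(\theta')\|\qquad\text{for all }\theta,\theta'\in\Theta .
\end{equation}
For $\theta_j\in\Theta$, the map $\Psi_j(\theta)=\E_{\theta,\bar w}\ell_{\theta_j}$ has bounded second derivatives, and its derivative at $\theta_j$ is $I(\theta_j,\bar w)\succeq\lambda_0\Id$. So there is $\alpha>0$, independent of $\theta_j$, such that
\[
(\theta-\theta')^\top\big(\Psi_j(\theta)-\Psi_j(\theta')\big)\ge\tfrac12\lambda_0\|\theta-\theta'\|^2
\]
for all $\theta,\theta'\in\Theta$ within distance $2\alpha$ of $\theta_j$. Include in $Y$ the scores at the points of a finite $\alpha$-net of $\Theta$. This gives \eqref{eq:bilip} when $\|\theta-\theta'\|\le\alpha$.

The pairs with $\|\theta-\theta'\|\ge\alpha$ form a compact set. Each such pair assigns different probabilities to some event, and by continuity the difference stays bounded away from zero for nearby pairs. Adding the indicators of finitely many events to $Y$ gives \eqref{eq:bilip} for all pairs.

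Let $\bar Y$ be the average of $Y$ over the $n$ rounds. Let $\hat\theta$ minimize $\|\bar Y-\Psi(\cdot)\|$ over a finite $n^{-1/2}$-net of $\Theta$. Since $\Psi$ is Lipschitz, \eqref{eq:bilip} gives
\[
\|\hat\theta-\theta\|\le C\big(\|\bar Y-\Psi(\theta)\|+n^{-1/2}\big).
\]
Finally, $\bar Y$ is an average of i.i.d.\ vectors with uniformly bounded fourth moments, so $\E_\theta\|\bar Y-\Psi(\theta)\|^4\le C/n^2$.
\end{proof}

\end{document}
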